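# Tight Best-of-Both-Worlds Bounds for Online Learning with Time-Varying Directed Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning when a nonoblivious environment picks a directed feedback graph with self-loops in every round. For every class of graphs closed under relabeling, we define a sequence $s_1,s_2,\dots$ that counts how many arms can be hidden from many others. Let $K$ be the number of arms and $\alpha$ the largest independence number in the class. We prove that the minimax pseudo-regret at horizons $T\gtrsim K^3$ is $\Theta(\sqrt{\Lambda T})$, where $\Lambda=\alpha+\ln K+\sum_k s_k$. Unless all graphs are almost complete, the best asymptotic pseudo-regret of an adversarially robust algorithm in environments with a small gap $\Delta$ is $\Theta(\Xi\ln T/\Delta)$, where $\Xi=\alpha+\ln K+\max_k ks_k$. All constants are universal, and one algorithm attains both rates. The two coefficients differ: $\Lambda/\Xi$ can be of order $\ln\ln K$, and no larger.

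## 1 Introduction

In online learning with feedback graphs (Mannor and Shamir, 2011; Alon et al., 2017), a learner repeatedly selects one of $K$ arms and sees the losses of its out-neighbors in a graph. The graph may change between rounds. Complete graphs give full information, and graphs with only self-loops give bandit feedback.

The attainable regret also depends on the losses. It grows as $\sqrt T$ when they are adversarial, but can be logarithmic when one arm beats the others by a gap $\Delta$ in expectation. A best-of-both-worlds algorithm achieves both rates without being told the regime.

Rouyer et al. (2022) gave such an algorithm for directed graphs with self-loops. On a fixed graph its adversarial bound is $O(\sqrt{\tilde\alpha T\ln K})$, where $\tilde\alpha$ is the strong independence number. On changing graphs with independence numbers at most $\alpha$, it is $O(\sqrt{\alpha T\ln K\ln(KT)})$. The leading stochastic term is at most $O(\tilde\alpha(\ln T)^2/\Delta)$. Later algorithms for fixed graphs achieve $O(\sqrt{cT})$ and $O(c\ln T/\Delta)$, with $c=\min\{\tilde\alpha,\alpha\ln K\}\ln K$ in the directed case (Dann et al., 2023) and $c=\alpha\ln(eK/\alpha)$ in the undirected case (Ito et al., 2024).

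All these parameters are isomorphism invariants. A bound for changing graphs in terms of such invariants holds uniformly over a class that is closed under relabeling the arms. We ask for the best possible bounds of this kind.

**Our contribution.** We answer the question in both regimes. The answer is given by *graded sets*, which lie between independent and strongly independent sets. Let $s_k$ be the size of the largest $k$-graded set that is invisible to at least $2^k\alpha$ arms (Definition 1), and put

$$\Lambda=\alpha+\ln K+\sum_{k\ge1}s_k,\qquad \Xi=\alpha+\ln K+\max_{k\ge1}ks_k .$$

**Theorem 1 (Informal).** *For every relabeling-closed class of directed graphs with self-loops, Algorithm 1 has pseudo-regret $O(\sqrt{\Lambda T})$ in the adversarial regime and $O(\Xi\ln T/\Delta)$ in the stochastic regime, up to an additive $O(K\ln K)$. The first rate is optimal among all algorithms. The second is optimal among algorithms with sublinear adversarial regret, provided that some vertex of some graph fails to observe at least $\sqrt K$ vertices.*

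The algorithm knows only $K$ and $\alpha$, and sees each graph after acting. The lower bounds allow the learner to know the class and to see each graph before acting. Some proviso is needed in the stochastic bound, because full information permits bounded regret (Mourtada and Gaïffas, 2019).

Our lower bounds use environments that react to past actions, as in the model of Alon et al. (2017). Our stochastic regime is that of Dann et al. (2023), which contains the i.i.d. instances with a unique best arm. Rouyer et al. state their results for oblivious and i.i.d. environments. We do not determine the optimal rates under these restrictions.

### 1.1 Additional Related Work

For undirected graphs, Eldowa et al. (2023) proved an $O(\sqrt{\alpha T\ln(eK/\alpha)})$ upper bound, and an $\Omega(\sqrt{\alpha T\ln K/\ln\alpha})$ lower bound for particular changing graphs. Chen et al. (2024) found the minimax rate for fixed disjoint unions of cliques. Kocák and Carpentier (2023) characterized the regret of every fixed graph up to logarithmic factors. Further best-of-both-worlds algorithms are due to Erez and Koren (2021), who also use a non-separable regularizer, and Ito et al. (2022).

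We borrow three techniques. Our learning rate is a version of the stability-penalty matching of Ito et al. (2024), who also group rounds by the size of the penalty. The stochastic upper bound uses self-bounding (Wei and Luo, 2018; Zimmert and Seldin, 2021). The geometric epochs in the stochastic lower bound follow Auer and Chiang (2016), whose adversary also withdraws an advantage once the learner has explored it.

## 2 Problem Setting and Definitions

**Problem Setting.** Let $V$ be a set of $K\ge2$ arms. Let $\mathcal G$ be a nonempty class of directed graphs on $V$, each containing all self-loops, that is closed under permutations of $V$. The neighborhoods $N^{\rm in}(i)$ and $N^{\rm out}(i)$ thus contain $i$.

In round $t$ the environment chooses $G_t\in\mathcal G$ and $\ell_t\in[0,1]^V$, possibly at random and depending on the past. The learner plays $I_t$ and observes $\ell_{t,i}$ for $i\in N^{\rm out}(I_t)$. The pseudo-regret is

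$$\mathcal R_T=\max_{i\in V}\mathbb E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,i}).$$

The adversarial regime has no further restriction. An environment is *stochastic with gap $\Delta$* if some arm $i^*$ satisfies $\mathbb E[\ell_{t,i}-\ell_{t,i^*}\mid\text{past},G_t]\ge\Delta$ for all $t$ and all $i\ne i^*$.

The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $\lg=\log_2$. We call $1,2,4,\dots$ *dyadic*.

**Properties of Graphs.** A set is independent if no edge joins two of its vertices, and strongly independent if no two of its vertices are joined in both directions. Let $\alpha$ be the largest size of an independent set in a graph of $\mathcal G$, and let $L=\lfloor\lg(K/\alpha)\rfloor$.

**Definition 1.** A set $S$ is *$k$-graded* in $G$ if there are weights $y:S\to[1,2^k]$ such that

$$y_i>\sum_{j\in S\cap N^{\rm in}(i),\ j\ne i}y_j\qquad\text{for all }i\in S.$$

Its *blind set* is $B(S)=V\setminus\bigcup_{i\in S}N^{\rm in}(i)$. For an integer $k\ge1$, let $s_k$ be the largest size of a $k$-graded set $S$, in a graph of $\mathcal G$, with $|B(S)|\ge2^k\alpha$. For $k>L$ we set $s_k=0$.

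**Proposition 1.** *Let $S$ be $k$-graded in a graph of $\mathcal G$.*

1. *For $1\le k'\le k$, some subset of $S$ of size at least $|S|/\lceil k/k'\rceil$ is $k'$-graded. Hence $s_k\le\lceil k/k'\rceil s_{k'}$.*
2. *$S$ is strongly independent and $|S|\le2k\alpha$.*

*Proof.* Cover $[1,2^k]$ by $\lceil k/k'\rceil$ intervals of ratio $2^{k'}$, keep the most populated one, and rescale. The blind set can only grow. This proves the first claim.

Weights strictly increase along non-loop edges, so $S$ has no directed cycle other than loops. Among the vertices with weights in $[2^j,2^{j+1}]$, each has at most one other in-neighbor. These vertices therefore induce a forest, and there are at most $2\alpha$ of them. ∎

Comparing $s_j$ for $j\in[k,2k)$ with $s_i$ for $i\in(k/2,k]$ gives

$$\sum_{k\text{ dyadic}}k\max_{k\le j<2k}s_j\ \lesssim\ \sum_js_j\ \le\ 2\sum_{k\text{ dyadic}}ks_k. \tag{1}$$

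Together with $s_k\le\min\{2k\alpha,\Xi/k\}$, this yields $\Xi\lesssim\Lambda\lesssim\min\{K,\Xi\ln(L+2)\}$.

## 3 Algorithm

The variance of importance weighting is governed by $\sum_ip_i/P_i$, where $p$ is the playing distribution and $P_i=\sum_{j\in N^{\rm in}(i)}p_j$. If $p$ is spread over many arms, this sum can only be large when a large graded set has a large blind set. Our regularizer exploits this by measuring the spread of $p$ at every scale.

Let $u_0=-\lceil\lg\alpha\rceil$. For integers $u\ge u_0$, put $b_u=2^{u_0-u}$. Put $\gamma_u=2^{u/2}$ if $u\le0$ and $\gamma_u=u^{-3/4}$ otherwise. With $H(x,y)=xy/(x+y)$ and $H(0,0)=0$, define

$$M(p)=1-\sum_ip_i^2,\qquad \mu_u(p)=\sum_iH\big(p_i,b_uM(p)\big),\qquad F=\sqrt M+\sum_{u\ge u_0}\gamma_u\sqrt{\mu_u}.$$

The function $H$ is concave and nondecreasing, and lies between $\frac12\min\{x,y\}$ and $\min\{x,y\}$. Hence $M$ and $\mu_u$ are concave and vanish at the vertices of the simplex, and $F$ is strictly concave. Also, $\mu_u$ is nonincreasing in $u$. Since $M\ge1-\max_ip_i$, we have $\mu_u\le\min\{2,Kb_u\}M$.

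For $p$ with positive entries, let

$$A_u=\{i:\ b_uM/2<p_i\le b_uM\},\qquad \theta_u=\sum_{i\in A_u}\frac{p_i}{P_i},\qquad z(p,G)=\sqrt M+\sum_{u\ge u_0}\frac{\sqrt{\mu_u}}{\gamma_u}\,\theta_u .$$

Because $M\ge2p_i(1-p_i)$, an arm that lies in no $A_u$ has $p_i>1/2$.

> **Algorithm 1.** Set $\tilde L_0=0$ and $g_1=K$. For $t=1,2,\dots$:
>
> 1. Let $p_t$ minimize $\langle p,\tilde L_{t-1}\rangle-g_tF(p)$ over the simplex, and play $I_t\sim p_t$.
> 2. Observe $G_t$. Set $\tilde\ell_{t,i}=\ell_{t,i}\mathbf 1[i\in N^{\rm out}(I_t)]/P_{t,i}$ and $\tilde L_t=\tilde L_{t-1}+\tilde\ell_t$.
> 3. Set $h_t=F(p_t)$, $z_t=z(p_t,G_t)$ and $g_{t+1}=g_t+z_t/(1+g_th_t)$.

The first lemma says that $z_t$ and $h_t$ cannot be large together. The second reduces the regret to these quantities. They are proved in Appendices A and B.

**Lemma 1.** *There is a nonincreasing $f:[0,\infty)\to[0,\infty)$ with*

$$f(0)\lesssim\Xi,\qquad\sup_xxf(x)\lesssim\Xi,\qquad\int_0^\infty f\lesssim\Lambda,$$

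*such that $z(p,G)/\sqrt{M(p)}\le f\big(F(p)/\sqrt{M(p)}\big)$ for all $G\in\mathcal G$ and all $p$ with positive entries. Moreover, $F\lesssim\ln K$.*

**Lemma 2.** *All $p_t$ have positive entries, and $\mathcal R_T\lesssim K\ln K+\mathbb E\,U$, where $U=\sum_{t\le T}z_t/g_t$.*

## 4 Adversarial Analysis

**Theorem 2.**

*(a) In every environment, Algorithm 1 satisfies $\mathcal R_T\lesssim\sqrt{\Lambda T}+K\ln K$.*

*(b) There is a universal $C$ such that, for $T\ge CK^3$, every algorithm has $\mathcal R_T\gtrsim\sqrt{\Lambda T}$ in some environment with graphs in $\mathcal G$.*

The additive term is negligible in the range of (b). The full proofs are in Appendices B and D.

**Proof sketch.** For (a), we group the rounds by the order of magnitude of $h_t$. Summing over the groups produces $\int f$.

For (b), the environment hides one good arm among many candidates and tracks their likelihoods. It places candidates on a graded set, with likelihoods roughly proportional to the weights, and parks the others in the blind set. The learner must either concede the hidden advantage or pay to examine many candidates. Repeating this about $k$ times adds order $ks_kT$ to the squared regret, and leaves enough candidates to continue at scale $k/2$.

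## 5 Stochastic Analysis

Let $d$ be the maximum of $|V\setminus N^{\rm out}(i)|$ over all graphs in $\mathcal G$ and all vertices $i$. An algorithm that does not depend on the horizon is *robust* if its worst-case pseudo-regret on $\mathcal G$ is $o(T)$.

**Theorem 3.**

*(a) In every stochastic environment with gap $\Delta$, Algorithm 1 satisfies $\mathcal R_T\lesssim\Xi\ln(eT)/\Delta+K\ln K$.*

*(b) Let $d\ge1$ and $0<\Delta\le1/(512K)$. There is a stochastic environment with gap $\Delta$ and graphs in $\mathcal G$ in which every robust algorithm satisfies*

$$\liminf_{T\to\infty}\frac{\mathcal R_T}{\ln T}\gtrsim\frac{\alpha+\ln(1+d)+\max_kks_k}{\Delta}.$$

*If $d\ge\sqrt K$, the right-hand side is of order $\Xi/\Delta$.*

The full proofs are again in Appendices B and D.

**Proof sketch.** Lemma 1 gives $z_th_t\lesssim\Xi M(p_t)$. Since $M(p_t)$ is at most twice the probability of playing a suboptimal arm, self-bounding proves (a). For (b), we repeat one scale of the hiding construction in geometrically growing epochs, with no good arm hidden. A robust learner must still search for one in every late epoch, at a cost of order $ks_k/\Delta$.

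## 6 Application to Specific Classes of Graphs

**Independence and strong independence.** Take all graphs with independence number at most $\alpha$ and strong independence number at most $\tilde\alpha\ge\alpha$. Then

$$\Lambda\asymp\Xi\asymp\ln(eK/\alpha)\cdot\min\{\tilde\alpha,\ \alpha\ln(eK/\alpha)\}.$$

The upper bound follows from Proposition 1. For the lower bound, fix $1\le k\le L-1$. Split $\min\{\tilde\alpha-1,k\alpha\}$ vertices into at most $\alpha$ transitive tournaments of size at most $k$. Let them all point to a clique on the remaining vertices, with no edges back. The weights $1,2,4,\dots$ within each tournament show that $s_k\ge\min\{\tilde\alpha-1,k\alpha\}$. (Alon et al. (2017) use the same weights to make $\sum_ip_i/P_i$ large.) If $L\le1$ or $\tilde\alpha=1$, the terms $\alpha+\ln K$ suffice. In our model, this is the optimal dependence on the two parameters of Rouyer et al.

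**The classical parameters do not determine the regret.** Let $m=\lceil\ln K\rceil$. Consider the undirected graph with an independent set of size $m$ and all other pairs adjacent. Its relabelings have $s_k=0$ for all $k$, so $\Lambda\asymp\ln K$. The relabelings of a clique plus $m-1$ isolated vertices have $m-1\le s_k\le m$ for $k<L$, so $\Lambda\asymp(\ln K)^2$. In both graphs the independence, strong independence and clique cover numbers equal $m$.

**The two regimes have different coefficients.** Let $K$ be large and $\alpha=\lceil\sqrt K\rceil$. For each $1\le k<L$, take an independent set of size $\lfloor(\alpha-1)/k\rfloor$ and a clique of size $2^k\alpha$, with no edges between them. Join all other pairs in both directions. The class of all relabelings of these graphs has $s_k=\lfloor(\alpha-1)/k\rfloor$ for $k<L$, $s_L=0$ and $d\ge\sqrt K$. Its optimal rates are therefore $\sqrt{\alpha T\ln\ln K}$ and $\alpha\ln T/\Delta$. No pair of bounds $\sqrt{cT}$ and $c\ln T/\Delta$ with a common $c$ is tight here.

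## 7 Conclusion

For changing directed graphs, the adversarial rate is determined by the $\ell_1$ norm of $(s_k)$, and the stochastic rate by its weak $\ell_1$ norm. We leave open the rates for oblivious and i.i.d. environments, short horizons, and the stochastic coefficient for almost complete graphs. It would also be useful to combine our bounds with the dependence on individual gaps obtained by Rouyer et al. (2022).

## A Tools to Bound the Variance

For real $x$, let

$$\phi(x)=\max\{1+s_j+2^{-j}\alpha:\ j\in\mathbb Z,\ \max\{x,1\}\le j\le L+1\},$$

with $\max\emptyset=0$. This function is nonincreasing. By its definition and (1),

$$\phi\lesssim\Xi,\qquad\sup_{x\ge0}x\phi(x)\lesssim\Xi,\qquad\int_0^\infty\phi\lesssim\Lambda. \tag{2}$$

**Lemma 3.** *Let $G\in\mathcal G$ and $y\in(0,\infty)^V$. Put $Y_i=\sum_{j\in N^{\rm in}(i)}y_j$ and $N=\sum_i\min\{1,y_i\}$. Suppose that $y_i>1/2$ on a set $A$, that $\sum_{i\in A}y_i\le QN$ for some $Q\ge1$, and that $N\ge2^{k+1}\alpha$ for an integer $k$. Then*

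$$\theta:=\sum_{i\in A}y_i/Y_i\le24\,Q\,\phi(k).$$

*Proof.* Let $j=\lfloor\lg(N/2\alpha)\rfloor$, so that $k\le j\le L$. If $j\le0$, then $\theta\le|A|\le2N<8\alpha\le16\phi(k)$.

Now assume $j\ge1$ and put $m=\lfloor\theta/(8Q)\rfloor$. It suffices to show that $m\le3s_j$ whenever $m\ge2^{-j}\alpha$.

Remove from $A$ the arms with $Y_i>2QN/\theta$. They contribute at most $\theta/2$, and the remaining arms satisfy $1/2<Y_i\le N/(4m)$.

Sample each remaining arm $i$ independently with probability $y_i/(2Y_i)$. Keep a sampled arm $i$ if the $Y$-values of its other sampled in-neighbors sum to less than $Y_i$. This sum has mean at most $Y_i/2$, so a sampled arm is kept with probability at least $1/2$. The expected number of kept arms is thus at least $\theta/8\ge m$. Fix an outcome with at least $m$ kept arms, and let $S$ consist of $m$ of them.

The weights $2Y_i$ lie in $[1,N/(2m)]\subseteq[1,2^{2j+1}]$, so $S$ is $3j$-graded. Also,

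$$|B(S)|\ge N-\sum_{i\in S}Y_i\ge3N/4\ge2^j\alpha .$$

Proposition 1 gives $m\le3s_j$. ∎

**Proof of Lemma 1.** Put $\nu_u=\mu_u/M\le2$ and

$$\bar h=\frac F{\sqrt M}=1+\sum_u\gamma_u\sqrt{\nu_u},\qquad\bar z=\frac z{\sqrt M}=1+\sum_u\frac{\sqrt{\nu_u}}{\gamma_u}\theta_u .$$

Let $r(u)\ge0$ be the integer with $2^{-r(u)}<\nu_u\le2^{1-r(u)}$. It is nondecreasing in $u$.

For $u'\le u$, apply Lemma 3 with $y_i=p_i/(b_uM)$ and $A=A_{u'}\cup\dots\cup A_u$. Here $K\ge N\ge\nu_u/b_u>2^{u-r(u)}\alpha$ and $\sum_{i\in A}y_i\le2\nu_{u'}/b_u$. Therefore $u-r(u)\le L$ and

$$\sum_{w=u'}^u\theta_w\le48\,\frac{\nu_{u'}}{\nu_u}\,\phi\big(u-r(u)-1\big). \tag{3}$$

Each arm of $A_u$ contributes at least $b_u/3$ to $\nu_u$, so we also have

$$\theta_u\le|A_u|\le12\cdot2^u\alpha. \tag{4}$$

Let $\Phi(x)=\int_x^\infty\phi(y)y^{-1/4}\,dy$ and $\kappa=c_0\bar h^4$, where $c_0>0$ is a small universal constant. We claim that

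$$\bar z\lesssim\Phi(\kappa/8)+\Xi(1+\kappa)^{-3/4}. \tag{5}$$

*Levels $u\ge\max\{\kappa,1\}$.* Fix a dyadic $x$. The levels $u\in[x,2x)$ with a given value of $r(u)$ form an interval, on which $\nu_u$ varies by a factor of at most 2. By (3) and (2), the levels in $[x,2x)$ contribute to $\bar z$ at most a constant times

$$x^{3/4}\sum_{r\ge0}2^{-r/2}\phi(x-r-1)\lesssim x^{3/4}\phi(x/2)+x^{3/4}2^{-x/4}\,\Xi .$$

We have $x^{3/4}\phi(x/2)\lesssim\int_{x/4}^{x/2}\phi(y)y^{-1/4}dy$. Summing over dyadic $x>\kappa/2$ gives the right-hand side of (5).

*The remaining terms when $\kappa<16$.* By (4), they contribute $O(\alpha)$, which proves (5) in this case.

*The remaining terms when $\kappa\ge16$.* Some $u^*\ge\kappa$ satisfies $\nu_{u^*}\ge(\kappa/u^*)^{3/4}$. Otherwise

$$\bar h\lesssim\kappa^{1/4}+\sum_{u\ge\kappa}u^{-3/4}(\kappa/u)^{3/8}\lesssim\kappa^{1/4}=c_0^{1/4}\bar h,$$

which is false for small $c_0$.

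This level has $r(u^*)\le1+\frac34\lg(u^*/16)$. Hence $u^*/2\le u^*-r(u^*)-1\le L$, and in particular $\phi(u^*/2)\ge1$. Put $\Theta=1+\sum_{u<\kappa}\theta_u$. Then (3), with $u'=u_0$ and $u=u^*$, gives

$$\kappa^{3/4}\Theta\lesssim(u^*)^{3/4}\phi(u^*/2)\lesssim\Phi(\kappa/4).$$

The leading 1 of $\bar z$ and the levels $0\le u<\kappa$ contribute $O(\kappa^{3/4}\Theta)$. By (4), the negative levels contribute at most a constant times

$$\sum_{u<0}2^{-u/2}\min\{2^u\alpha,\Theta\}\lesssim\sqrt{\alpha\Theta}\le\alpha\kappa^{-3/4}+\kappa^{3/4}\Theta .$$

This proves (5). The argument also shows that $\kappa\le\max\{16,2L\}$, so $F\le\bar h\lesssim\ln K$.

Finally, let $f(x)$ be a large constant times $\Phi(c_0x^4/8)+\Xi(1+c_0x^4)^{-3/4}$. By (2), $\Phi(y)\lesssim\Xi\min\{1,y^{-1/4}\}$, which gives the first two properties of $f$. Exchanging integrals gives $\int_0^\infty\Phi(c_0x^4/8)\,dx\asymp\int_0^\infty\phi\lesssim\Lambda$, and the third property follows. ∎

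## B Proofs of the Upper Bounds

Write $\delta_t=g_{t+1}-g_t$. Lemma 1 gives $\delta_t\le z_t\lesssim\Xi\lesssim K\le g_t$. Hence

$$g_{t+1}\lesssim g_t,\qquad\sum_{t\le T}\frac{\delta_t}{g_t}\lesssim\ln\frac{g_{T+1}}{g_1}\lesssim\ln(eT). \tag{6}$$

### B.1 Proof of Lemma 2

**Positivity.** At a vertex of the simplex, $\sqrt M$ has infinite inward derivative. At any other point with $p_i=0$, the derivative of $\sqrt{\mu_u}$ towards vertex $i$ is at least $(1-\mu_u)/(2\sqrt{\mu_u})\ge0$. Since $\mu_u\le Kb_u$, the $\gamma_u$-weighted sum of these derivatives diverges. So the minimizer has positive entries.

**Curvature.** For a concave $\varphi$, write $D_\varphi=\varphi(p)+\langle\nabla\varphi(p),q-p\rangle-\varphi(q)$. Functions without an argument are evaluated at $p$. We show that

$$D_F\ge\frac{\|q-p\|_2^2}{2\sqrt M}+\sum_u\frac{\gamma_u}{96\sqrt{\mu_u}}\sum_{i\in A_u}\frac{(p_i-q_i)_+^2}{p_i}. \tag{7}$$

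By continuity we may assume that $q$ has positive entries. Direct calculation gives

$$D_{\sqrt\varphi}=\frac{D_\varphi+\big(\sqrt{\varphi(q)}-\sqrt{\varphi(p)}\big)^2}{2\sqrt{\varphi(p)}},\qquad D_M=\|q-p\|_2^2 .$$

Put $\lambda=M(q)/M(p)$, $x_i=q_i/p_i$ and $b=b_uM$. Since $H$ increases in its second argument and $M$ is concave, $D_{\mu_u}$ is at least the sum of the divergences of $H$ between $(q_i,\lambda b)$ and $(p_i,b)$. Thus

$$D_{\mu_u}\ge\sum_i\frac{b^2(q_i-\lambda p_i)^2}{(p_i+b)^2(q_i+\lambda b)}\ge\sum_{i\in A_u,\ x_i\le1}\frac{p_i(x_i-\lambda)^2}{8(1+\lambda)} .$$

We have $\sum_{w\ge u}p(A_w)\le2\mu_u\le4M$. Telescoping square roots then gives $\sum_up(A_u)/\sqrt{\mu_u}\le6\sqrt M$. We use this bound and $\gamma_u\le1$ to distribute the term $\frac12\sqrt M(\sqrt\lambda-1)^2$ of $D_{\sqrt M}$ over the arms:

$$D_F\ge\frac{\|q-p\|_2^2}{2\sqrt M}+\sum_u\frac{\gamma_u}{16\sqrt{\mu_u}}\sum_{i\in A_u,\ x_i\le1}p_i\left[\frac{(x_i-\lambda)^2}{1+\lambda}+(\sqrt\lambda-1)^2\right].$$

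For $\lambda\ge1$, the first term in the bracket increases with $\lambda$, so it is at least $(1-x_i)^2/2$. For $\lambda\le1$, the bracket is at least $(x_i-\lambda)^2/2+(1-\lambda)^2/4\ge(1-x_i)^2/6$. This proves (7).

**Stability.** Let $\Psi(v,g)=\min_p\{\langle p,v\rangle-gF(p)\}$. By optimality of $p_t$,

$$\langle p_t,\tilde\ell_t\rangle-\Psi(\tilde L_t,g_t)+\Psi(\tilde L_{t-1},g_t)\le\max_q\big\{\langle p_t-q,\tilde\ell_t\rangle-g_tD_F\big\}.$$

Use $\tilde\ell_t\ge0$ and (7) to maximize each coordinate separately. An arm in $A_u$ contributes at most $24\sqrt{\mu_u}\,p_{t,i}\tilde\ell_{t,i}^2/(\gamma_ug_t)$. The arm in no $A_u$, if there is one, has $P_{t,i}>1/2$ and contributes at most $\sqrt M\,\tilde\ell_{t,i}^2/(2g_t)$. Given the past, $G_t$ and $\ell_t$, the mean of $\tilde\ell_{t,i}^2$ is at most $1/P_{t,i}$. So the maximum has conditional mean at most $24z_t/g_t$.

**Penalty.** Let $J(v,g)=\min_iv_i-\Psi(v,g)$, and let $e$ be a vertex of the simplex at which $\langle\cdot,v\rangle$ is smallest. Since $M$ and $\mu_u$ are concave and nonnegative, $F((1-s)e+sp)\ge\sqrt s\,F(p)$ for $s\in[0,1]$. For $g'\ge g$, take $s=(g/g')^2$ and let $p$ be optimal for $g'$. This gives

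$$J(v,g')\le(g'/g)^2J(v,g).$$

By symmetry and strict concavity of $F$, an arm minimizing $\tilde L_{t-1}$ has the largest probability under $p_t$. Since $\Psi$ is nondecreasing in $v$,

$$J(\tilde L_t,g_t)\le J(\tilde L_{t-1},g_t)+\frac1{\max_ip_{t,i}}\le g_th_t+\frac1{\max_ip_{t,i}}\le3(1+g_th_t).$$

For the last step, either $\max_ip_{t,i}>1/2$, or $h_t\ge\sqrt{1/2}$ and $1/\max_ip_{t,i}\le K\le g_t$. With (6), we obtain

$$\Psi(\tilde L_t,g_t)-\Psi(\tilde L_t,g_{t+1})\le3\Big(\frac{g_{t+1}^2}{g_t^2}-1\Big)(1+g_th_t)\lesssim\frac{z_t}{g_t}.$$

Now sum the stability and penalty bounds over $t$. The lemma follows from unbiasedness of $\tilde\ell_t$ and the bounds $\Psi(\tilde L_T,g_{T+1})\le\tilde L_{T,i}$ and $-\Psi(0,g_1)\lesssim K\ln K$. ∎

### B.2 Proof of Theorem 2(a)

Let $\hat h_t=h_t+1/g_t$, so that $z_t/g_t=\hat h_t\delta_t$. For $j\in\mathbb Z$, let $\mathcal T_j$ be the set of rounds with $2^{j-1}<\hat h_t\le2^j$. Since $M\le1$, Lemma 1 gives $z_t\le f(h_t)\le f_j:=f((2^{j-1}-1)_+)$ on $\mathcal T_j$. By (6),

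$$\Big(\sum_{t\in\mathcal T_j}\delta_t\Big)^2\le2\sum_{t\in\mathcal T_j}\delta_tg_{t+1}\lesssim\sum_{t\in\mathcal T_j}\frac{z_t}{\hat h_t}\lesssim2^{-j}f_j|\mathcal T_j| .$$

By the Cauchy–Schwarz inequality,

$$U\lesssim\sum_j\sqrt{2^jf_j|\mathcal T_j|}\le\sqrt{T\sum_j2^jf_j}\lesssim\sqrt{T\Big(f(0)+\int_0^\infty f\Big)}\lesssim\sqrt{\Lambda T}.$$

Lemma 2 completes the proof. ∎

### B.3 Proof of Theorem 3(a)

We have $(z_t/g_t)^2=(\delta_t/g_t)\,z_t\hat h_t$, and Lemma 1 gives $z_th_t\lesssim\Xi M(p_t)$. By Cauchy–Schwarz and (6),

$$U^2\lesssim\ln(eT)\Big(\Xi\sum_tM(p_t)+U\Big).$$

Since $M(p_t)\le2(1-p_{t,i^*})$, the gap condition gives $\mathbb E\sum_tM(p_t)\le2\mathcal R_T/\Delta$. Solving for $U$ and applying Lemma 2 and Jensen's inequality,

$$\mathcal R_T\lesssim K\ln K+\ln(eT)+\sqrt{\Xi\ln(eT)\,\mathcal R_T/\Delta}.$$

Solving for $\mathcal R_T$ proves the claim. ∎

## C The Hiding Game

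The game has three parameters: a nonempty set $\mathcal K$ of dyadic numbers $k\ge16$ with $s_k\ge1$, a number $0<\delta\le1/(8K)$, and an integer $r\ge1$.

For each $k\in\mathcal K$, Proposition 1 provides a graph of $\mathcal G$ with a $(k/8)$-graded set $S$, weights $y$, and blind set $B$, such that

$$s_k/8\le m_k:=|S|\le k\alpha/4,\qquad|B|\ge2^k\alpha .$$

We call the vertices of this graph *positions*. Every assignment of the arms to the positions gives a graph of $\mathcal G$. Put $\sigma=\sum_{k\in\mathcal K}km_k/8$, and note that $\sigma\le K$.

Fix $n=2^{\max\mathcal K-2}\alpha$ arms, called *candidates*. We define a null environment $\mathbb P_0$ and one environment $\mathbb P_i$ for each candidate $i$. Each candidate has a weight $w_i$, initially $1/n$, and is *live* while $w_i>0$.

**Stages and phases.** There is one stage for each $k\in\mathcal K$, in decreasing order. In stage $k$, write $m=m_k$ and $\eta=\delta/m$. Split the candidates into fixed cohorts $C_v$, $v\in S$, each of size at least $n/(2m)$.

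The stage has $k/8$ phases of $mr$ rounds each, so the game lasts $\sigma r$ rounds. In phase $j=0,\dots,k/8-1$, put

$$x_v=\frac{4^j\,2^{2-k}\,y_v}{\alpha}\in\Big[\frac{2^{2-k}}\alpha,\frac{2^{-5k/8}}\alpha\Big],\qquad\epsilon_v=\frac\eta{x_v}.$$

Since $x_v\ge1/n\ge1/K$, we have $\sum_{v\in S}\epsilon_v\le1/8$.

**Thinning.** At the start of a phase, each live candidate $i\in C_v$ independently receives weight $x_v$ with probability $w_i/x_v$, and weight 0 otherwise. Under $\mathbb P_i$, candidate $i$ always receives weight $x_v$.

**Rounds.** A position $v\in S$ is *active* if some $i\in C_v$ has $x_v/2<w_i<2x_v$. One such candidate, denoted $i(v)$, is placed at $v$. All other live candidates are placed in $B$, and the remaining arms fill the remaining positions. For every position $v$, let

$$\chi(v)=\sum_{u\in N^{\rm out}(v),\ u\text{ active}}\epsilon_u\le1/8 .$$

The losses are independent given the past, and are assigned as follows.

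- Positions in $B$ have loss $1/2$.
- An active position $v$ has a Bernoulli loss with mean $1/2+\chi(v)/16$. Under $\mathbb P_{i(v)}$ this mean is reduced by $\epsilon_v$.
- All other positions have loss 1.

When the learner observes an active position $v$, the weight $w_{i(v)}$ is multiplied by the likelihood ratio of the observation, the reduced mean against the unreduced one.

**Halting.** If $W=\sum_iw_i$ leaves $[1/2,2]$ after a thinning or a round, the game halts. From then on the weights are frozen, no position is active, and all losses equal $1/2$.

**The game is well defined.** Each likelihood ratio is at most 2, so the weights in $C_v$ never exceed $4x_v$. This is the target in the next phase. It is also at most $2^{2-k/2}/\alpha$, and hence at most every target in the next stage. So all thinning probabilities are at most 1. Before halting there are at most $2/\min_vx_v\le2^{k-1}\alpha$ live candidates, and they fit in $B$.

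Let $a_t$ be the number of active positions in round $t$, let $\eta_t$ be the current $\eta$, and let $\chi_t$ be the value of $\chi$ at the position played. Put

$$\Gamma=\mathbb E_0\sum_t\eta_ta_t,\qquad X=\mathbb E_0\sum_t\chi_t .$$

**Lemma 4.** *For every learner, including one that sees $G_t$ before acting:*

1. *$\frac1n\sum_i\mathbb E_i\sum_t(\frac12-\ell_{t,i})\ge\Gamma/4$.*
2. *$\frac1n\sum_i\mathbb E_i\sum_t(\ell_{t,I_t}-\frac12)\ge X/64$, and $\mathbb E_0\sum_t(\ell_{t,I_t}-\frac12)\ge X/16$.*
3. *$\Gamma/(\delta r)+320\,\delta X\ge\sigma/2$.*

*Proof.* Consider the history of thinnings, graphs, actions and observed losses. On this history, $d\mathbb P_i/d\mathbb P_0=nw_i$ at all times.

*Claim 1.* Since $S$ is graded, $\sum_{v\in S\cap N^{\rm in}(u)}x_v\le2x_u$ for every $u\in S$. Therefore

$$\sum_{v\text{ active}}x_v\chi(v)\le\sum_{u\text{ active}}2x_u\epsilon_u=2\eta a_t. \tag{8}$$

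Under $\mathbb P_i$, candidate $i$ is always live. So round $t$ contributes

$$\mathbb E_0\sum_{v\text{ active}}w_{i(v)}\Big(\epsilon_v-\frac{\chi(v)}{16}\Big)\ge\mathbb E_0\Big[\frac{\eta a_t}2-\frac{\eta a_t}4\Big].$$

*Claim 2.* Suppose the learner plays an active position $v$. Its conditional mean loss in excess of $1/2$, summed over the environments $\mathbb P_i$ with weights $w_i$, is

$$W\chi(v)/16-w_{i(v)}\epsilon_v\ge\chi(v)/64 .$$

Here we used $W\ge1/2$, $\epsilon_v\le\chi(v)$ and $w_{i(v)}\le1/64$. For a position with loss 1, the weighted excess is $W/2\ge1/4$. For a position in $B$, and after halting, both the excess and $\chi_t$ vanish. The same cases give the bound under $\mathbb P_0$.

*Claim 3.* Fix a phase of stage $k$. Under $\mathbb P_0$ the weights are martingales, and their increments are conditionally independent given the past and the action. Until the end of the phase they are at most $\bar w=2^{2-5k/8}/\alpha$. So the total weight of a fixed set $C$ of candidates has mean $|C|/n$ and variance at most $\bar w|C|/n$.

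By Doob's inequality, the game halts by the end of the phase with probability at most $4\bar w$. By Chebyshev's inequality, $C_v$ has weight below $1/(4m)$ after this phase's thinning with probability at most $8m\bar w$. For $k\ge16$ these bounds sum to less than $1/2$.

Suppose that neither event occurs. Then either $v$ is active in all $mr$ rounds, or every live candidate in $C_v$ ends the phase with $|w_i-x_v|\ge x_v/2$. In the second case, at the end of the phase,

$$Z_v:=\sum_{i\in C_v\text{ live}}\frac{(w_i-x_v)^2}{x_v}\ge\frac1{16m}.$$

Set $Z_v=0$ if the game halted before this phase.

A likelihood ratio at $v$ has mean 1 and variance at most $5\epsilon_v^2$. Each observation of $v$ while it is active therefore adds at most $(2x_v)^2\cdot5\epsilon_v^2/x_v=20\eta\epsilon_v$ to the conditional mean of $Z_v$. With $t$ ranging over the phase, we get $\mathbb E_0\sum_vZ_v\le20\eta\,\mathbb E_0\sum_t\chi_t$. Applying Markov's inequality to both cases and summing over $v$ gives

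$$\frac m2\le\frac{\mathbb E_0\sum_ta_t}{mr}+16m\,\mathbb E_0\sum_vZ_v\le\frac{\mathbb E_0\sum_t\eta a_t}{\delta r}+320\,\delta\,\mathbb E_0\sum_t\chi_t .$$

Summing over the phases proves the claim. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 2(b)

We use two known results. A fixed graph with independence number $\alpha\ge2$ forces regret $\Omega(\sqrt{\alpha T})$ once $T\gtrsim\alpha^3$ (Alon et al., 2017). Even full information forces regret $\Omega(\sqrt{T\ln K})$ once $T\gtrsim\ln K$ (Cesa-Bianchi and Lugosi, 2006, Chapter 3).

Let $\mathcal K$ contain all dyadic $k\ge16$ with $s_k\ge1$. By (1) and Proposition 1, $\Lambda\lesssim\alpha+\ln K+\sigma$. It therefore suffices to force regret $\Omega(\sqrt{\sigma T})$ when $\mathcal K\ne\emptyset$.

For $T\ge64K^3$, play the hiding game with $r=\lfloor T/\sigma\rfloor\ge64K^2$ and $\delta=r^{-1/2}$. Give all arms equal losses in the leftover rounds. By Lemma 4, the regret against arm $i$ under $\mathbb P_i$, averaged over the candidates, is at least

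$$\Gamma/4+X/64\gtrsim\Gamma+320X\ge\sigma\sqrt r/2\gtrsim\sqrt{\sigma T}.\qquad∎$$

### D.2 Proof of Theorem 3(b)

We give separate environments for the coefficients $ks_k$ (with $k\ge16$ dyadic), $\alpha-1$ and $\ln(1+d)$. By Proposition 1 and $d\ge1$, the largest of these is of the claimed order.

**The coefficient $ks_k$.** Assume $s_k\ge1$. Play consecutive hiding games $e=1,2,\dots$ with $\mathcal K=\{k\}$, $\delta=64\Delta$ and $r=10^e$. All games use the same candidates, and the weights are reset at the start of each. Game $e$ lasts $T_e=10^e\sigma$ rounds, and the earlier games together last at most $T_e/9$.

Since $n+1\le|B|$, we can place in $B$ every candidate that is not at an active position, together with one fixed non-candidate $i^*$. Lower the loss of $i^*$ to $1/2-\Delta$ in all rounds. This change is deterministic, so it gives the learner no information. Using $\mathbb P_0$ in every game defines a stochastic environment with gap $\Delta$. By Lemma 4, its regret in game $e$ is at least $X_e/16$.

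Now consider the environments that use $\mathbb P_0$ before game $e$ and $\mathbb P_i$ in game $e$. By (8) and $x_v\ge1/n$, the average mean loss of the candidates in each earlier round is at most $1/2+\delta/8$. The learner's mean loss in such a round is at least $1/2-\Delta$. By claims 1 and 2 of Lemma 4, the regret against $i$ at the end of game $e$, averaged over $i$, is at least

$$\frac{\Gamma_e}4-\Delta T_e-\Big(\Delta+\frac\delta8\Big)\frac{T_e}9=\frac{\Gamma_e}4-2\Delta T_e .$$

For a robust learner this is at most $o(T_e)$. Hence $\Gamma_e\le16\Delta T_e=\delta r\sigma/4$ for all large $e$. Claim 3 of Lemma 4 then gives $X_e\ge\sigma/(1280\,\delta)\gtrsim ks_k/\Delta$. By time $T$, $\log_{10}T-O(1)$ games have finished, which proves this case.

**The coefficients $\alpha-1$ and $\ln(1+d)$.** These follow from standard changes of measure. Fix a graph, an arm $i^*$, and a nonempty set $A$ disjoint from $N^{\rm out}(i^*)$. In the null environment, $i^*$ has loss $1/2$, the arms of $A$ have independent Bernoulli losses with mean $1/2+\Delta$, and all other arms have loss 1. In alternative $i\in A$, arm $i$ has mean $1/2-\Delta$ during the window $(t,4t]$.

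Let $\rho$ be the null regret in this window, and put $N=\lfloor4\rho/\Delta\rfloor$. Let $\mathcal E$ be the event that at most $N$ plays in the window differ from $i^*$. Its null probability is at least $3/4$. If its probability under alternative $i$ is at least $1/2$, then the regret of that alternative at time $4t$ is at least

$$\tfrac\Delta2(3t-N)-\Delta t\ge\Delta t/2-2\rho. \tag{9}$$

Let $c>0$ be a small universal constant. First let $A\cup\{i^*\}$ be independent of size $\alpha\ge2$, and suppose that $\rho\le c(\alpha-1)/\Delta$. Under the null, some $i\in A$ is observed in the window at most $\rho/((\alpha-1)\Delta)+2\rho\le2c/\Delta^2$ times in expectation. The Kullback–Leibler divergence to alternative $i$ is then $O(c)$, so (9) applies by Pinsker's inequality.

Next let $|A|=d$, and suppose that $\rho\le c\ln(1+d)/\Delta$. Generate the observations of $A$ in the window from a list of loss vectors, using the next vector whenever an arm other than $i^*$ is played. The event $\mathcal E$ depends on this list only through its first $N$ vectors. For these vectors, the chi-squared divergence of the uniform mixture of alternatives from the null is at most

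$$\frac{(1+17\Delta^2)^N-1}d\le\frac{(1+d)^{68c}-1}d\le68c .$$

So (9) again applies to some alternative.

In both cases (9) contradicts robustness for large $t$. Thus $\rho>c(\alpha-1)/\Delta$ in the first environment, and $\rho>c\ln(1+d)/\Delta$ in the second, in every late window. Summing over $t=4^j$ completes the proof. ∎
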